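\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}_\tau}
\newcommand{\Net}{\mathcal{N}(L,w)}
\newcommand{\Rec}{\mathrm{Rec}_{n,K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Jac}{\mathrm{Jac}}

\title{\bf Depth Sets the Resolution of Inductive Manifold Learning:\\ Sharp Laws for ReLU Mappers on Analytic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inductive visualization methods such as iGLoMAP and parametric UMAP compute a planar picture with a neural network, so that new points can be placed without retraining. We determine how much local detail such a mapper can hold when the data have a positive analytic density on a closed analytic manifold of dimension $m$. For $m\ge3$, the best ReLU mapper with $L$ hidden layers of width $w$ preserves a fraction of order $\min\{1,w^L(K/n)^{1/m}\}^{m-2}$ of the $K$-nearest neighbors in a fresh sample of size $n$. Our upper and lower bounds agree up to constant factors in the width and in the fraction. We prove a corresponding law for the population GLoMAP loss with exact geodesic distances, $m\ge2$ and kernel exponent $1/2<b<1$. At temperature $\tau$ and fixed depth, the critical width is $\tau^{-1/L}$. Far below it, the excess loss over an unconstrained map diverges. Far above it, one network attains the unconstrained optimum up to any given error while displaying any prescribed global layout. At logarithmic depth, $O(\log(1/\tau))$ parameters suffice. The results concern what networks can represent, not what training finds.
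\end{abstract}

\section{Introduction}

Neighbor embeddings such as t-SNE \citep{tsne} and UMAP \citep{umap} are standard tools for looking at high-dimensional data. In their original, \emph{transductive} form they optimize a free position for every observation. Their \emph{inductive} versions optimize a neural network instead \citep{ptsne,pumap}, and the trained network can be applied to new observations.

\citet{glomap} ask whether one algorithm can show both the global structure and the local detail of a dataset. Their method, GLoMAP, turns a locally rescaled geodesic distance $d$ into affinities $e^{-d/\tau}$ and lowers the temperature $\tau$, so that the picture is refined from coarse to fine. Its inductive version, iGLoMAP, follows the same schedule with a ReLU network. They observe that the two versions give different pictures, and they list the effect of the network as their first open problem. \citet{hwr} report that, for several objectives, inductive methods keep global structure but lose local detail. Tempering turns these observations into a quantitative question: \emph{down to what temperature can a given network follow the refinement?}

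The purpose of this work is to answer that question for data on analytic manifolds. The answer is $\tau\approx w^{-L}$, up to a constant factor in the width $w$. The same scale governs the fraction of nearest neighbors that a mapper preserves on test data. That fraction does not refer to any loss, so the bound on it applies however the network was trained.

There are two main difficulties. The first is to limit what a network can do with no restriction on its weights. A mapper to the plane cannot tell apart the points of one fiber, and a fiber has dimension at least $m-2$. On a curved manifold, however, the data may be spread very unevenly along a fiber. We select the densest point of each fiber and show that neighbor preservation is controlled by the area of the surface formed by these points. Integral geometry then bounds this area by a count of activation patterns. The second difficulty is to match the unconstrained optimum, which is unknown, with a small network. We show that a single tile of a good picture can be repeated over the whole manifold, and that depth performs the repetition cheaply.

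Our contributions are as follows. All of them assume a closed analytic data manifold of dimension $m$, and those on the loss assume exact geodesic distances and $1/2<b<1$.
\begin{itemize}
\item[(1)] For $m\ge3$ we determine the best $K$-nearest-neighbor recall of a ReLU mapper on $n$ test points. Width of order $(n/K)^{1/(mL)}$ is necessary and sufficient for recall bounded away from zero (Theorem~\ref{thm:recall}).
\item[(2)] For $m\ge2$ we determine the best population loss of iGLoMAP at every temperature $\tau\le1$, including the leading constant, up to an additive error $O(L)$ (Theorem~\ref{thm:loss}).
\item[(3)] Above the critical width and at low temperature, one network is nearly optimal among all measurable maps and also close to any prescribed global layout (Theorem~\ref{thm:match}).
\item[(4)] Every fixed continuous architecture built from the usual operations, including smooth activations and attention, is limited to the rates of a linear projection (Theorem~\ref{thm:fixed}).
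\end{itemize}

Section 2 reviews earlier work. Section 3 defines the two performance measures and the mappers used in our constructions. Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

\section{Background and the Related Work}

\subsection{Limits of dimensional reduction maps}

The closest theoretical work is \citet{lui}. They use the waist inequality to bound the retrieval precision of a Lipschitz map on a worst-case fiber. They also obtain average-case bounds for scalar maps and for networks with surjective layers. Those bounds depend on the Lipschitz constant and the retrieval radius. For general continuous maps, most fibers can be small \citep{ag}. Our bound is an average over the data, holds for arbitrary weights, and is attained. The study of \citet{hwr} is mainly empirical and attributes the loss of detail to weak repulsion. We identify a further obstruction that no change of objective can remove.

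For unconstrained maps, \citet{mp} and \citet{chmp} study large-data limits of t-SNE. The latter show that the limiting energy favors cutting the data into fine pieces. Our results on the loss quantify how much of this kind of structure a network can hold.

\subsection{Depth and tame geometry}

That depth multiplies the number of linear regions is due to \citet{montufar} and \citet{telgarsky}. Our lower bound on the loss uses Telgarsky's count along curves. \citet{bt} prove a trade-off of the form $w^{-O(L)}$ for generative networks, which raise the dimension. In our setting the network lowers the dimension, and there is no target function or target distribution. The separation between depths comes from an unsupervised criterion on data as plain as a round sphere.

Our constructions use bit extraction \citep{bmm}, a Cantor-type coding of digits as in \citet{sh}, and randomly shifted grids \citep{arora}. O-minimality was applied to networks by \citet{km}. Bounding volumes by counting points on slices is a standard method of tame geometry \citep{yc}. We also use the cone argument of \citet{stone}.

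\section{Methodology}

\subsection{Performance measures for a mapper}

We make the following assumptions throughout.
\begin{enumerate}
\item[A1.] $M\subset\R^D$ is a compact connected real-analytic submanifold without boundary, of dimension $m\ge2$.
\item[A2.] The data distribution $\nu$ is the volume measure of a real-analytic Riemannian metric $g$ on $M$, and $d$ is the geodesic distance of $g$.
\end{enumerate}
A2 is the uniformity assumption of UMAP and GLoMAP. It covers every positive analytic density $\rho$: take $g$ to be $\rho^{2/m}$ times the induced metric.

A \emph{mapper} is a measurable map $f:M\to\R^2$. Let $\Net$ be the set of mappers computed by ReLU networks with $L$ hidden layers of at most $w$ units each, an affine output layer, and arbitrary real weights. Batch normalization is affine at test time, so the iGLoMAP architecture is included.

\paragraph{Neighbor recall.} Let $X_1,\dots,X_n$ be independent draws from $\nu$, and let $1\le K<n$. Let $N_1$ index the $K$ nearest neighbors of $X_1$ under $d$. Let $N_1^f$ index the $K$ nearest neighbors of $f(X_1)$ among $f(X_2),\dots,f(X_n)$. Ties are broken by independent random priorities. The usual rank-based quality criterion \citep{lv} has expectation
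\[
\Rec(f)=\frac1K\,\E\,|N_1\cap N_1^f|.
\]
The mapper may have been trained on any amount of other data.

\paragraph{Tempered loss.} GLoMAP uses the cross-entropy between $e^{-d/\tau}$ and $(1+a r^{2b})^{-1}$, where $r$ is the distance in the picture. Rescaling $f$ makes $a=1$. We put $p=2b$ and assume $1<p<2$; the default is $b=0.8951$. With a weight $0<\lambda\le1$ on the negative term, the cost of a pair is
\[
V(t,r)=e^{-t}V_+(r)+\lambda(1-e^{-t})V_-(r),\qquad V_\pm(r)=\log(1+r^{\pm p}).
\]
The expected loss on test data, per unit of affinity, is
\[
\Loss(f)=\frac1{Z_\tau}\iint V\Big(\frac{d(x,y)}\tau,\,|f(x)-f(y)|\Big)\,d\nu(x)\,d\nu(y),
\qquad Z_\tau=\iint e^{-d/\tau}\,d\nu\,d\nu .
\]
Here the exact distance $d$ replaces its shortest-path estimate. We write $\Loss^*$ for the infimum over all mappers.

\subsection{Digit mappers}

Let $t_1,\dots,t_k$ be affine functions on $\R^D$ that map $M$ into $[0,1)$. Let $\mathrm{dig}_l(t)$ be the $l$-th digit of $t$ in base $2^q$. A \emph{digit mapper} with parameters $(k,q,L)$ has the form
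\[
f(x)=\text{(affine map)}+\sum_{i=1}^k\sum_{l=1}^L v_{il}\big(\mathrm{dig}_l(t_i(x))\big),
\]
where the $v_{il}$ are arbitrary $\R^2$-valued functions. For $q=0$ it is just an affine map. Digit mappers can be discontinuous, but networks perform as well as they do.

\begin{proposition}\label{prop:digit}
Let $w\ge4$. Let $q$ be the largest positive integer with $k2^{q+1}+4\le w$, or $q=0$ if there is none, so that $2^q\ge w/(8k)$. Let $f$ be a digit mapper with parameters $(k,q,L)$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Some $f'\in\Net$ has $\Rec(f')\ge\Rec(f)-\varepsilon$.
\item[(b)] Some $f'\in\Net$ has $\Loss(f')\le\Loss(f)+\varepsilon$ and $\|f'-f\|_{L^1(\nu)}\le\varepsilon$.
\end{enumerate}
\end{proposition}
\noindent{\bf Proof.} See Section~\ref{pf:digit}.

\medskip
All our constructions use one random digit mapper. Fix an affine map $\xi:M\to[0,\frac12)^k$ that is bi-Lipschitz for $d$. One may take $k=D$, or $k=2m+1$ by a generic projection. Let $U$ be uniform on $[0,\frac12)^k$, and let $\beta_j(x)\in\{0,1\}^k$ collect the $j$-th binary digits of the coordinates of $\xi(x)+U$. Let $G_0,G_1,\dots$ be independent $2\times k$ standard Gaussian matrices. For an integer $J\ge0$ and $h=2^{-J}$, define
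\begin{equation}\label{eq:F}
S(x)=\sum_{j=1}^J2^{(J-j)m}G_j\beta_j(x),\qquad F(x)=\frac{G_0\xi(x)}h+S(x).
\end{equation}
The map $F$ is affine on each grid cell of side $h$, and it moves different cells apart in a hierarchy. It is a digit mapper whenever $J\le qL$.

\section{Theoretical Analysis}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$, $g$ and $b$. We write $\log_+=\max\{0,\log\}$.

\subsection{Preservation of neighbors}

\begin{theorem}\label{thm:recall}
Assume A1, A2 and $m\ge3$. For all $L\ge1$, $w\ge4$ and $1\le K<n$,
\[
c\,\min\Big\{1,\,(cw)^L\Big(\frac Kn\Big)^{1/m}\Big\}^{m-2}
\le\sup_{f\in\Net}\Rec(f)\le
\Big\{(Cw)^L\Big(\frac Kn\Big)^{1/m}\Big\}^{m-2}.
\]
\end{theorem}
\noindent{\bf Proof.} See Section~\ref{pf:recall}.

\medskip
The quantity $(K/n)^{1/m}$ is the radius of a neighborhood, up to a constant. At fixed depth, therefore, a network can keep a fixed fraction of the neighbors exactly when $w^{-L}$ is at most of the order of that radius. One hidden layer needs about $(n/K)^{1/m}$ units. A network of constant width needs only $O(\log(n/K))$ layers.

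\subsection{The coldest temperature of a network}

\begin{theorem}\label{thm:loss}
Assume A1, A2 and $1/2<b<1$. Put $\Phi(s)=\log_+(\lambda s^{-(m-2b)})$. For all $L\ge1$, $w\ge4$ and $\tau,\lambda\in(0,1]$,
\[
\Phi\big((Cw)^L\tau\big)-C\le\inf_{f\in\Net}\Loss(f)\le\Phi\big((cw)^L\tau\big)+C .
\]
In particular $\Loss^*\le C$, and for $\lambda=1$ the infimum equals $(m-2b)\log_+\frac1{\tau w^L}+O(L)$.
\end{theorem}
\noindent{\bf Proof.} See Section~\ref{pf:loss}.

\medskip
Theorem~\ref{thm:loss} leaves room for a bounded gap between large networks and unconstrained maps. The next theorem closes this gap. It also shows that the global arrangement of the picture can be chosen freely. For example, $Y$ below may be an Isomap picture or a GLoMAP picture at a high temperature.

\begin{theorem}\label{thm:match}
Assume A1, A2 and $1/2<b<1$. Fix $\lambda\in(0,1]$, $\varepsilon>0$ and $Y\in L^1(\nu;\R^2)$. There are constants $C_*,\tau_*>0$, which may depend on these data, with the following property. Whenever $\tau\le\tau_*$, $L\ge1$ and $w\ge C_*\tau^{-1/L}$, some $f\in\Net$ and some scale $s>0$ satisfy
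\[
\Loss(f)\le\Loss^*+\varepsilon\qquad\text{and}\qquad\|sf-Y\|_{L^1(\nu)}\le\varepsilon .
\]
\end{theorem}
\noindent{\bf Proof.} See Section~\ref{pf:match}.

\medskip
Together the two theorems give a threshold. For fixed $L$ and $\lambda$, as $\tau\to0$,
\[
\inf_{f\in\Net}\Loss(f)-\Loss^*\longrightarrow
\begin{cases}\infty&\text{if }w\tau^{1/L}\to0,\\ 0&\text{if }w\tau^{1/L}\to\infty.\end{cases}
\]
With $L=\lceil\log(1/\tau)\rceil$, Theorem~\ref{thm:match} needs only constant width, and hence $O(\log(1/\tau))$ parameters. By Theorem~\ref{thm:loss}, a bounded gap requires $wL$ to be at least of order $\log(1/\tau)$.

\begin{remark}
A gap in the loss is not always a defect of the picture. For $m=2$, a smooth mapper may draw a surface well, and the gap only records that the loss rewards cutting it into pieces. For $m\ge3$, Theorem~\ref{thm:recall} shows that true neighbors are lost at the same scale.
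\end{remark}

\begin{remark}
\citet{glomap} conjecture that the network helps to preserve global information. Since $Y$ in Theorem~\ref{thm:match} is arbitrary, near-optimality of the cold loss over a large network class does not by itself force a correct layout. An explanation of their observation in that regime must use more, such as the initialization or the training.
\end{remark}

\subsection{Other architectures}

Call a family of continuous mappers $\{f_\theta\}$, with $\theta$ in a subset of $\R^W$, a \emph{fixed tame architecture} if $(\theta,x)\mapsto f_\theta(x)$ is definable in an o-minimal structure containing the restricted analytic functions. By \citet{speis}, this covers every finite computation made of arithmetic operations, $\max$, $\exp$, $\log$, square roots and $\mathrm{erf}$. Examples are tanh and GELU networks, layer normalization and softmax attention.

\begin{theorem}\label{thm:fixed}
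Assume A1 and A2. For each fixed tame architecture there is a constant $C'$ such that, for all $\theta$,
\[
\Rec(f_\theta)\le C'(K/n)^{1-2/m}\quad(m\ge3),\qquad
\Loss(f_\theta)\ge\Phi(\tau)-C'\quad(\tfrac12<b<1,\ \tau,\lambda\le1).
\]
Affine mappers attain both bounds up to the value of the constant.
\end{theorem}
\noindent{\bf Proof.} See Section~\ref{pf:fixed}.

\section{Conclusion}

On analytic data manifolds, a ReLU mapper can follow the global-to-local refinement down to the scale $w^{-L}$ and no further, up to a constant factor in $w$. The same scale appears in the GLoMAP loss and in neighbor recall. Once a network resolves the required scale by a large enough factor, it loses almost nothing in the GLoMAP loss against an unconstrained map, and it can display any global layout at the same time.

Several questions remain. Our constants depend on the manifold, so the laws describe growth rates and do not prescribe a width for a given dataset. The constructions use large weights, and we do not show that gradient descent finds them. It would be interesting to know whether tempering can train such a network one layer at a time. Finally, we treat test data and exact distances. We have not studied recall on the training sample or the error of the shortest-path estimate.

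\appendix
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\Large\bf Appendix}

\section{Proofs of Theorems and Propositions}

\subsection{Preliminaries}

For a pair $x,y$ we write $d=d(x,y)$, $t=d/\tau$ and $\Delta f=f(x)-f(y)$. The distance $d$ is comparable to the Euclidean distance, and a ball of radius $r\le\operatorname{diam}M$ has mass comparable to $r^m$. Put $\varphi(s)=\max\{s,s^m\}$. Summing over dyadic annuli gives, for $h,\tau\le1$ and fixed $1<\alpha<m$,
\begin{equation}\label{eq:vol}
\int\varphi(d/h)^{-\alpha}d\nu(y)\le Ch^m,\qquad c\tau^m\le Z_\tau\le C\tau^m,\qquad
\iint e^{-t}(1+t)^2\,d\nu\,d\nu\le CZ_\tau .
\end{equation}

``Definable'' refers to an o-minimal structure containing the restricted analytic functions. Both $M$ and its geodesic flow on a bounded time interval are definable. We write $\HH^j$ for Hausdorff measure and use three published facts.
\begin{enumerate}
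\item[T1.] \citep{vdm} Each member of a definable family is a union of a bounded number of $C^2$ cells. The cells again form definable families, and they can be chosen so that given definable functions are $C^2$ and of constant sign on each. In particular, countable definable sets are finite, and the finite members of a family have bounded size. A definable map with finite fibers preserves dimension.
\item[T2.] \citep{federer,yc} If $\Sigma\subset\R^D$ is definable of dimension at most $j$, then $\HH^j(\Sigma)=\int\#(\Sigma\cap E)\,dE$, where $dE$ is an invariant measure on affine subspaces of codimension $j$. The count is finite for almost every $E$. Hence $\HH^j(\Sigma\cap B)\le Cr^j$ for every ball $B$ of radius $r$, uniformly over a definable family of such sets.
\item[T3.] \citep{adhms} Any $s\ge1$ members of a definable family of subsets of $\R^j$ give at most $Cs^j$ membership patterns. By parametrizing cells, the same bound holds for the patterns of $s$ halfspaces on a set of dimension at most $j$, uniformly over a definable family of such sets.
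\end{enumerate}

\begin{lemma}\label{lem:smooth}
Let $\zeta$ be standard Gaussian in $\R^2$. For $\sigma>0$ and $z\in\R^2$ put $V^\sigma(t,z)=\E V(t,|z+\sigma\zeta|)$. Then:
\begin{enumerate}
\item[(a)] $\E V_-(|z+\sigma\zeta|)\le C\min\{\sigma^{-1},\sigma^{-p}\}$;
\item[(b)] $V^\sigma(t,z)\le V(t,|z|)+C\sigma$;
\item[(c)] $V^\sigma(t,\cdot)$ has Lipschitz constant at most $2e^{-t}+C\min\{1,t\}\min\{\sigma^{-1},\sigma^{-2}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $z+\sigma\zeta$ is at most $1/(2\pi\sigma^2)$. So $\E|z+\sigma\zeta|^{-\alpha}\le C\sigma^{-\alpha}$ for $\alpha\in\{1,p\}$, and (a) follows from $V_-(r)\le\min\{2/r,r^{-p}\}$. For (b), $V_+$ is $2$-Lipschitz, $V_-(r)=V_+(r)-p\log r$, and $\E\log|z+\sigma\zeta|\ge\log|z|$ by subharmonicity. For (c), $|V_-'(r)|=p/(r(1+r^p))$ is at most $2/r$. It is also integrable over the plane, because $p>1$.
\end{proof}

For the maps in \eqref{eq:F}, put $\Theta=0$ if $\beta_j(x)=\beta_j(y)$ for all $j\le J$. Otherwise put $\Theta=2^{J-j}$, where $j$ is the first index at which they differ.

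\begin{lemma}\label{lem:F}
We have $d\le Ch\max\{1,\Theta\}$, and for every $A\ge1$,
\[
\E\big[\mathbf 1\{\Theta\ne0\}\log(2A\Theta^m)\big]\le C\frac dh\log(2A).
\]
Given $U$, the increments $\Delta S$ and $\Delta F$ are distributed as $\sigma_S\zeta$ and $\sigma_F\zeta$, where
\[
\Theta^m\le\sigma_S\le C\Theta^m,\qquad c\,\varphi(d/h)\le\sigma_F\le C(d/h+\Theta^m).
\]
\end{lemma}
\begin{proof}
The points $\xi(x)+U$ and $\xi(y)+U$ share a dyadic cube of side $\max\{h,2h\Theta\}$, which gives the first claim. The shift $U$ is uniform modulo $2^{-j}$ for every $j\ge1$. Hence $\PP(\Theta\ge2^i)\le Cd/(2^ih)$ for $i\ge0$, and summing over $i$ gives the second claim. The variance $\sigma_S^2=\sum_j4^{(J-j)m}|\Delta\beta_j|^2$ is comparable to its first nonzero term. Finally $\sigma_F^2=|\Delta\xi|^2/h^2+\sigma_S^2$, and $\Theta\ge cd/h$ once $d/h$ exceeds a constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:digit}}\label{pf:digit}

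A real number is carried through a layer by two ReLU units. This settles the case $q=0$, so let $q\ge1$. The ramp $((s+\delta)_+-s_+)/\delta$ uses two units, lies in $[0,1]$, and equals $\mathbf 1\{s\ge0\}$ unless $-\delta<s<0$.

The network carries remainders $r_1,\dots,r_k$, initially $r_i=t_i(x)$, and a running output, initially the affine part of $f$. Layer $l$ evaluates the ramps at $r_i-j2^{-q}$ for $1\le j<2^q$. When the ramps are exact, every function of the leading digit of $r_i$ is an affine combination of them. We use these combinations to add the terms $v_{il}$ to the output and to replace $r_i$ by $2^qr_i$ minus its leading digit. A layer has $2k(2^q-1)+2k+4\le w$ units.

The resulting networks $f_\delta$ are bounded on $M$ uniformly in $\delta$. For each $x$, we have $f_\delta(x)=f(x)$ once $\delta$ is small enough. By bounded convergence, $\Rec(f_\delta)\to\Rec(f)$ and $f_\delta\to f$ in $L^1(\nu)$. This proves (a).

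For (b), let $G$ be a $2\times D$ standard Gaussian matrix and let $\eta>0$. The map $f_\delta+\eta G$ is also in $\Net$. Apply Lemma~\ref{lem:smooth} with $\sigma=\eta|x-y|$. Part (c) bounds the Lipschitz constant uniformly over pairs, for fixed $\eta$ and $\tau$. Together with part (b) this gives
\[
\lim_{\delta\to0}\E\Loss(f_\delta+\eta G)=\E\Loss(f+\eta G)\le\Loss(f)+C\eta/Z_\tau .
\]
The event $\|\eta G\|_{L^1(\nu)}\le\varepsilon/2$ has probability tending to one as $\eta\to0$, and the loss is nonnegative. So a suitable realization exists for small $\eta$ and then small $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:recall}}\label{pf:recall}

In this subsection $\tau=(K/n)^{1/m}$. By symmetry,
\begin{equation}\label{eq:rec}
\Rec(f)=\frac{n-1}K\,\PP(2\in N_1\cap N_1^f).
\end{equation}

\paragraph{The lower bound.}
Take $q$ from Proposition~\ref{prop:digit} and $J=\min\{qL,\lfloor\log_2(1/\tau)\rfloor\}$. Then
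\begin{equation}\label{eq:h}
1\ge\tau/h\ge\min\{\tfrac12,(cw)^L\tau\}.
\end{equation}
It suffices to find a realization of $F$ with $\Rec(F)\ge c(\tau/h)^{m-2}$.

We have $\PP(|\Delta F|\le r\mid U)\le r^2/(2\sigma_F^2)$. By Lemma~\ref{lem:F} and \eqref{eq:vol} with $\alpha=2$,
\[
\E\,\nu\{y:|F(y)-F(x)|\le r\}\le Cr^2h^m .
\]
Take $r^2=c_1(\tau/h)^m$, and call $x$ good if this mass is at most $K/(4n)$. If $c_1$ is small, Markov's inequality gives a realization in which $\|G_0\|\le C$ and the good points have mass at least $1/2$.

Partition $M$ by the dyadic cubes of $\xi+U$ of a side that is comparable to $\tau$ and at most $\tau$. Choose the side so small that, for $x,y$ in one cube, the closed ball about $x$ through $y$ has mass at most $K/(4n)$. There are at most $C\tau^{-m}$ nonempty cubes. On each of them $S$ is constant, so its image under $F$ has diameter at most $C\tau/h$. Subdivide each cube by pulling back a planar grid with cells of diameter $r$. The total number of parts is at most $T=C\tau^{-m}(h/\tau)^{m-2}$.

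By Cauchy--Schwarz, $X_1$ and $X_2$ are good and lie in one part with probability at least $1/(4T)$. Given such a pair, count the other sample points that are at least as close to $X_1$ as $X_2$ is, in the data or in the picture. The count has mean at most $K/2$, so it is below $K$ with probability at least $1/2$. By \eqref{eq:rec}, $\Rec(F)\ge(n-1)/(8KT)\ge c(\tau/h)^{m-2}$.

\paragraph{The upper bound, Step 1: the densest points of the fibers.}
Let $P\subset M$ be compact and definable. Let $\Psi$ be a definable $C^1$ map from a neighborhood of $P$ in $M$ to $\R^4$, of rank exactly two, whose first two components equal $f$ on $P$. Assume that its fibers satisfy
\begin{equation}\label{eq:fiber}
\HH^{m-2}(\Psi^{-1}(z)\cap B)\le Cr^{m-2}\quad\text{for all $z$ and all balls $B$ of radius $r$}.
\end{equation}
We call $(P,\Psi)$ a \emph{piece}. Let $\Jac$ be the product of the two nonzero singular values of $d\Psi$, for the induced Euclidean metric. On each nonempty set $P\cap\Psi^{-1}(z)$, let $x(z)$ be the point that minimizes $(\Jac(x),x_1,\dots,x_D)$ lexicographically. Let $\Sigma_P$ be the set of these points. It is definable and in bijection with $\Psi(P)$, so it has dimension at most two.

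Let $X\sim\nu$, and let $\rho\le C$ be the density of $\nu$ with respect to $\HH^m$. By the coarea formula \citep[3.2.22]{federer}, the image of $\nu|_P$ under $\Psi$ has $\HH^2$-density
\[
\bar\rho(z)=\int_{P\cap\Psi^{-1}(z)}\frac\rho\Jac\,d\HH^{m-2}.
\]
Given $X\in P$ and $\Psi(X)=z$, the point $X$ has density $\rho/(\bar\rho(z)\Jac)$ on the fiber. By \eqref{eq:fiber}, every ball $B$ of radius $r$ therefore satisfies
\begin{equation}\label{eq:cond}
\PP(X\in B\mid X\in P,\ \Psi(X)=z)\le\vartheta(z)\,r^{m-2},\qquad
\vartheta(z)=\frac C{\bar\rho(z)\Jac(x(z))}.
\end{equation}
The Jacobian of $\Psi$ along $\Sigma_P$ is at most $\Jac$. The area formula gives
\begin{equation}\label{eq:area}
\E\big[\vartheta(\Psi(X))\mathbf 1\{X\in P\}\big]\le C\int_{\Psi(P)}\frac{d\HH^2(z)}{\Jac(x(z))}\le C\,\HH^2(\Sigma_P).
\end{equation}

\paragraph{Step 2: recall is bounded by area.}
Suppose that finitely many disjoint pieces cover all of $M$ except a set of mass $\epsilon$. We claim that, for $K\le n/8$,
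\begin{equation}\label{eq:key}
\Rec(f)\le n\epsilon+C\tau^{m-2}\sum_P\HH^2(\Sigma_P).
\end{equation}

First, in any planar configuration, the expected number of points that have a given point $z$ among their $K$ nearest neighbors is at most $8K$. Indeed, if $s$ other points coincide with $z$, each selects it with probability $\min\{1,K/s\}$. Cover the rest of the plane by seven cones at $z$ of angle $2\pi/7$, and order the points of a cone by distance from $z$. Each is strictly closer to all its predecessors than to $z$. So only the first $K$ points of each cone can select $z$.

Split $\{3,\dots,n\}$ into sets $I_1,I_2$ of size at least $n/4$. Let $R$ be the distance from $X_1$ to its $K$-th nearest neighbor within $I_1$. The open ball of radius $R$ about $X_1$ has conditional expected mass at most $4K/n$. Hence $\E[R^{m-2}\mid X_1]\le C\tau^{m-2}$ by Jensen's inequality. Let $\mathcal E$ be the event that $2$ is among the $K$ nearest picture neighbors of $1$ within $\{2\}\cup I_2$.

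If $2\in N_1\cap N_1^f$, then $d(X_1,X_2)\le R$ and $\mathcal E$ occurs. Condition on the piece containing $X_2$, on $\Psi(X_2)$, on all other points and on the priorities. This determines $R$ and $\mathcal E$. Write $\vartheta_2=\vartheta(\Psi(X_2))$, with $\vartheta_2=0$ outside the pieces. By \eqref{eq:cond}, and then by integrating out the points of $I_1$,
\[
\PP(2\in N_1\cap N_1^f)\le\epsilon+C\,\E[\mathbf 1_{\mathcal E}\vartheta_2R^{m-2}]\le\epsilon+C\tau^{m-2}\E[\mathbf 1_{\mathcal E}\vartheta_2].
\]
The points of $\{1\}\cup I_2$ are exchangeable. So the cone bound gives $\E[\mathbf 1_{\mathcal E}\vartheta_2]\le(32K/n)\,\E\vartheta_2$. Now \eqref{eq:rec} and \eqref{eq:area} give \eqref{eq:key}.

\paragraph{Step 3: the area for a network.}
Let $f\in\Net$. The \emph{sign pattern} of a point lists the signs, in $\{-,0,+\}$, of all pre-activations. On the set with a given sign pattern, $f$ and all pre-activations agree with affine maps. Append to the affine map for $f$ two components, each zero or a coordinate function, so that the resulting affine map $\Psi$ has maximal rank exactly two on $M$. Put $\Jac=0$ where the rank is smaller. Then $\Jac^2$ is analytic and not identically zero, so it vanishes only on a null set.

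Fix $\delta>0$. For each sign pattern, let $P$ be the set of points of $M$ with this pattern at which $\Jac\ge\delta$ and every nonzero pre-activation has absolute value at least $\delta$. These sets are compact and disjoint, and their total mass tends to one as $\delta\to0$. The fibers of $\Psi$ in $\{\Jac>0\}$ belong to one definable family, so \eqref{eq:fiber} holds by T2. Thus the sets $P$ are pieces.

The \emph{fine pattern} of a point records whether each pre-activation is below, equal to, or above each of $-\delta,0,\delta$. For a fine pattern $\pi$, let $W_\pi$ be the affine subspace on which the equalities recorded by $\pi$ hold. If $x$ has fine pattern $\pi$, then so do all points of $W_\pi$ near $x$, by induction on the layers.

Take the map $\Psi$ of the sign pattern underlying $\pi$. Let $\Sigma_\pi'$ be the set of points $x$ that are \emph{local} lexicographic minimizers of $(\Jac,x_1,\dots,x_D)$ on
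\[
M\cap W_\pi\cap\{\Jac\ge\delta\}\cap\Psi^{-1}(\Psi(x)).
\]
By the previous paragraph, every point of $\bigcup_P\Sigma_P$ with fine pattern $\pi$ lies in $\Sigma'_\pi$. The sets $\Sigma'_\pi$ belong to a single definable family, with parameters $\Psi$, $W_\pi$ and $\delta$, and this family does not depend on $L$ or $w$. Each local minimizer is the unique minimizer of its fiber within some rational ball. So each fiber contains countably many of them, hence finitely many, and $\dim\Sigma'_\pi\le2$.

For almost every affine subspace $E$ of codimension two, T1 and T2 now give $\#(\Sigma'_\pi\cap E)\le C$ for all $\pi$. By transversality we may also assume $\dim(M\cap E)\le m-2$. Given the pattern of the earlier layers, the fine pattern of the next layer is determined by membership in $6w$ halfspaces. By T3, at most $(Cw^{m-2})^L$ fine patterns occur on $M\cap E$. Integrating over the subspaces that meet $M$, we obtain
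\[
\sum_P\HH^2(\Sigma_P)\le C(Cw^{m-2})^L ,
\]
uniformly in $\delta$. Insert this in \eqref{eq:key} and let $\delta\to0$. This proves the upper bound for $K\le n/8$. For $K>n/8$ it is trivial once $C$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{pf:loss}

\paragraph{The upper bound.}
Choose $J$ as for \eqref{eq:h}, now with $\tau$ the temperature. Put $H=h/\tau\ge1$ and $f=RHF$, where $R^p=\max\{1,\lambda H^{m-p}\}$. By Lemma~\ref{lem:F},
\[
\E V_+(|\Delta f|)\le p\log R+C+p\log(1+t)+p\,\E\log(1+H\Theta^m).
\]
The last expectation is at most $C(t/H)\log(2H)\le Ct$. By \eqref{eq:vol}, the positive term of $\E\Loss(f)$ is at most $p\log R+C$. By Lemma~\ref{lem:smooth}(a), Lemma~\ref{lem:F} and \eqref{eq:vol}, the negative term is at most $C\lambda\tau^{-m}(RH)^{-p}h^m\le C$. Some realization therefore has loss at most $\log_+(\lambda H^{m-p})+C$. Now apply \eqref{eq:h} and Proposition~\ref{prop:digit}(b).

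\paragraph{The lower bound.}
Let $\gamma$ be a unit-speed geodesic. Call an interval \emph{simple} if, for some choice of signs, both functions $\pm f_1\circ\gamma$ and $\pm f_2\circ\gamma$ are nondecreasing on it and their sum is convex or concave. On such an interval, the increments of the sum are the $\ell_1$ distances in the picture.

\begin{lemma}\label{lem:simple}
Let $f$ be continuous. Suppose that, for every $\gamma$, the interval $[-2,2]$ is a union of $N$ simple intervals. Then $\Loss(f)\ge\Phi(N\tau)-C$.
\end{lemma}
\begin{proof}
Let $\gamma$ be random, with $\gamma(0)\sim\nu$ and a uniform initial direction. By Liouville's theorem its law is invariant under time shifts and time reversal. Fix a small $r_0\le1$ below the injectivity radius. Let $r_\gamma$ be the largest $r\le r_0$ for which $[-r,r]$ is simple; it is measurable because simplicity is a closed condition. Averaging over time shifts in $[-1,1]$ gives $\PP(r_\gamma<s)\le Ns$ for $s\le r_0$. Hence
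\begin{equation}\label{eq:logr}
\E\log r_\gamma\ge-\log N-C.
\end{equation}

Write $\ell(u,v)=|f(\gamma(\tau u))-f(\gamma(\tau v))|$, and let $\mathcal L_+$ and $\mathcal L_-$ be the positive and negative terms of $\Loss(f)$. In geodesic polar coordinates, the volume element at radius $r\le r_0$ is the Euclidean one times $1+O(r^2)$. Therefore
\[
\mathcal L_+\ge\int_0^\infty\E V_+(\ell(0,u))\,\omega(u)\,du,\qquad
\omega(u)=\big(1-C\tau^2(1+u^2)\big)_+\frac{u^{m-1}e^{-u}}{\Gamma(m)} .
\]
The weight $\omega$ has mass between $1-C\tau^2$ and $1$. Polar coordinates and the invariance of $\gamma$ also give, for each fixed $u>0$,
\[
\mathcal L_-\ge c\lambda\,\E\int_1^{r_0/\tau}\big[V_-(\ell(0,-s))+V_-(\ell(u,u+s))\big]s^{m-1}ds .
\]

Fix $u$ and $\gamma$, and put $H=\max\{1,r_\gamma/\tau-u\}$. Let $Gu$ be the $\ell_1$ distance between $f(\gamma(0))$ and $f(\gamma(\tau u))$. Suppose first that $H\ge2$. Then $[-\tau H,\tau(u+H)]$ is simple. In the convex case $\ell(0,-s)\le Gs$ for $0<s\le H$, and in the concave case $\ell(u,u+s)\le Gs$. So the contribution of $\gamma$ to the bound on $\E V_+(\ell(0,u))+\mathcal L_-$ is at least
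\[
V_+(Gu/\sqrt2)+c\lambda H^mV_-(GH)\ge\log(\lambda H^{m-p})-p\log_+(1/u)-C .
\]
To verify this inequality, use $y\ge\log y$ on the second summand. If $GH\le1$, then $V_-(GH)\ge\log2$. If $GH>1$, then $V_-(GH)\ge(GH)^{-p}/2$ and $V_+(Gu/\sqrt2)\ge p\log(Gu/\sqrt2)$, so the terms in $\log G$ cancel. When $H<2$, the final lower bound still holds, because it is negative for large $C$.

We have $H\ge r_\gamma/(\tau(1+u))$. Taking expectations and using \eqref{eq:logr},
\[
\E V_+(\ell(0,u))+\mathcal L_-\ge\log\big(\lambda(N\tau)^{p-m}\big)-C(1+|\log u|).
\]
Integrate against $\omega$. The lemma follows, since $\tau^2\log(1/\tau)$ is bounded and $\Loss(f)\ge0$.
\end{proof}

It remains to count simple intervals for $f\in\Net$. By T1, the sets
\[
\{s\in[-2,2]:\langle a,\gamma^{(i)}(s)\rangle+a_0>0\},\qquad i=0,1,2,
\]
have at most $C$ boundary points, uniformly in $a$, $a_0$ and $\gamma$. On an interval where the earlier layers have constant activations, the next layer creates at most $Cw$ subintervals. So $[-2,2]$ splits into at most $(Cw)^L$ intervals on which $f\circ\gamma$ is an affine function of $\gamma$. Split each of them according to the positivity of $(f_1\circ\gamma)'$, $(f_2\circ\gamma)'$ and $(f_1\circ\gamma\pm f_2\circ\gamma)''$. This gives at most $C(Cw)^L$ simple intervals, and Lemma~\ref{lem:simple} completes the proof. \qed

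\subsection{Proof of Theorem~\ref{thm:match}}\label{pf:match}

Let $\kappa=\int_{\R^m}e^{-|u|}du$, so that $Z_\tau=(1+o(1))\kappa\tau^m$. For $\ell\ge2$, consider the tile $\Omega=[0,\ell)^m$. For measurable $\psi:\Omega\to\R^2$ define
\[
E_\ell(\psi)=\frac1{\kappa\ell^m}\int_\Omega\int_\Omega V\big(|u-v|,|\psi(u)-\psi(v)|\big)\,du\,dv,\qquad e_\ell=\inf_\psi E_\ell(\psi).
\]
We choose $\ell$ large, then $\eta\in(0,\frac12)$ small, and finally $\tau$ small. We write $o_\eta(1)$ for quantities that tend to zero with $\eta$ when $\ell$ is fixed.

Cover $M$ by finitely many small geodesic balls. On each of them choose a linear map $\Lambda_a:\R^D\to\R^m$ that is $(1+\eta)$-bi-Lipschitz for $d$. Make the balls into disjoint sets $M_a$, whose boundaries lie in finitely many smooth hypersurfaces. For pairs in $M_a$ with $t\le2\sqrt m\,\ell$, the substitution $u=\Lambda_ax/\tau$ changes $V$ and the rescaled volume element by factors $1+o_\eta(1)$. Consider the grid cubes of side $\ell\tau$ that lie in the sets $\Lambda_a(M_a)$, and those that meet them. For small $\tau$, both counts, summed over $a$, are $(1+o_\eta(1))(\ell\tau)^{-m}$.

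\paragraph{Step 1: no mapper beats the best tile.}
In $\Loss(f)$, keep only the pairs that lie over a common cube contained in some $\Lambda_a(M_a)$. Each cube contributes at least $(1-o_\eta(1))(\ell\tau)^me_\ell$, whatever $f$ is. Letting $\tau\to0$ and then $\eta\to0$ gives
\begin{equation}\label{eq:tile}
e_\ell\le\liminf_{\tau\to0}\Loss^*\le C .
\end{equation}

\paragraph{Step 2: a good tile of polynomial size.}
Put $R=\ell^{m+1}$. We claim that some $\psi:\Omega\to[0,R]^2$ has $E_\ell(\psi)\le e_\ell+C/\ell$.

Start from $\psi_0$ with $E_\ell(\psi_0)\le e_\ell+1/\ell$. Write $\|s\|$ for the distance from a real number $s$ to the integers. Fold the plane by $z_i\mapsto T\|z_i/T+U_i'\|$, where $1/T$ is uniform on $[1/(2R),1/R]$ and $U_1',U_2'$ are uniform on $[0,1]$, all independent. The fold is $1$-Lipschitz, so it does not increase $V_+$.

We have $\big|\|s\|-\|s'\|\big|=\min\{\|s-s'\|,\|s+s'\|\}$. So two points with difference $(\Delta_1,\Delta_2)$ are folded to points whose $i$-th coordinates differ by $T\min\{\|\Delta_i/T\|,W_i\}$, where $W_i$ is uniform on $[0,\frac12]$. Since $\int_0^\infty V_-<\infty$, we have $\E V_-(RW_i)\le C/R$. If both $|\Delta_i|\le R/2$, then $T\|\Delta_i/T\|=|\Delta_i|$. If some $|\Delta_i|>R/2$, then $\Delta_i/T$ is uniform on an interval of length at least $1/4$, and so $\E V_-(R\|\Delta_i/T\|)\le C/R$. In either case the expected value of $V_-$ increases by at most $C/R$. The expected increase of $E_\ell$ is thus at most $C\ell^m/R=C/\ell$, which proves the claim.

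\paragraph{Step 3: repeating the tile.}
Extend $\psi$ periodically, and put $f_0(x)=\psi(\Lambda_ax/\tau)$ for $x\in M_a$. In \eqref{eq:F}, choose $h$ comparable to $\ell\tau$ and so small that $\Theta=0$ implies $t\le\ell/4$. Define
\[
f=f_0+RS+\eta\,G_0\xi/\tau .
\]
Given $U$, the increment $\Delta f$ is distributed as $\Delta f_0+\sigma\zeta$, where $\sigma^2=R^2\sigma_S^2+\eta^2|\Delta\xi|^2/\tau^2$. We bound $\E\Loss(f)$ by splitting the pairs into three classes.

\emph{Pairs with $\Theta\ne0$.} Here $\sigma\ge cR\max\{1,d/h\}^m$. By Lemma~\ref{lem:smooth}(a), their negative term is at most $C\tau^{-m}h^mR^{-p}\le C/\ell$. Since $|\Delta f_0|\le2R$, Lemma~\ref{lem:F} gives
\[
\E\big[\mathbf 1\{\Theta\ne0\}V_+(|\Delta f|)\big]\le C(t/\ell)(\log\ell+t).
\]
By \eqref{eq:vol}, their positive term is at most $C(\log\ell)/\ell$.

\emph{Pairs with $\Theta=0$ in different sets $M_a$.} Here $t\le\ell/4$ and $\sigma$ is comparable to $\eta t$. By Lemma~\ref{lem:smooth}(a), the expected cost of a pair is bounded in terms of $\ell$ and $\eta$. Such pairs lie within $\ell\tau$ of a boundary, so they have mass $O(\tau^{m+1})$. Their contribution vanishes as $\tau\to0$.

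\emph{Pairs with $\Theta=0$ in the same set $M_a$.} By Lemma~\ref{lem:smooth}(b), the Gaussian term adds at most $C\eta\ell^{m+1}$ in total. By the change of variables and periodicity, the rest is at most $1+o_\eta(1)$ times
\[
\frac1{\kappa\ell^m}\int_\Omega\int_{|v-u|<\ell/2}V\big(|u-v|,|\psi(u)-\psi(v)|\big)\,dv\,du .
\]
Let $\bar v\in\Omega$ be the periodic representative of $v$. For fixed $u$, the map $v\mapsto\bar v$ is injective on this ball, and $|u-v|\le|u-\bar v|$. Hence the negative term is at most that of $E_\ell(\psi)$. The positive term exceeds that of $E_\ell(\psi)$ only through points $v\notin\Omega$. These have total weight $O(1/\ell)$ and cost $O(\log\ell)$ each.

Altogether,
\begin{equation}\label{eq:rep}
\limsup_{\tau\to0}\E\Loss(f)\le e_\ell+C\frac{\log\ell}\ell+o_\eta(1).
\end{equation}
By \eqref{eq:tile} and \eqref{eq:rep}, we can fix $\ell$ and $\eta$ so that $\E\Loss(f)\le\Loss^*+\varepsilon/4$ for all small $\tau$. From now on, constants may depend on $\lambda$, $\varepsilon$ and $Y$, but not on $\tau$, $L$ or $w$.

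\paragraph{Step 4: writing the repetition in digits.}
For every pair we now have $\sigma\ge c\,\varphi(t)$. By Lemma~\ref{lem:smooth}(c), the expected cost of a pair is Lipschitz in $\Delta f_0$ with constant $C(1+t)^{-2m}$. Since $\int(1+t)^{-2m}d\nu(y)\le CZ_\tau$, the quantity $\E\Loss(f)$ is a Lipschitz function of $f_0\in L^1(\nu)$, uniformly in $\tau$.

Approximate $\psi$ in $L^1(\Omega)$ by an $\ell$-periodic trigonometric polynomial $\tilde\psi$. Then approximate each $\mathbf 1_{M_a}$ in $L^1(\nu)$ by a trigonometric polynomial $\chi_a$ on $\R^D$. For small $\tau$, the $L^1(\nu)$ distance from $f_0$ to $\sum_a\chi_a(x)\tilde\psi(\Lambda_ax/\tau)$ is at most
\[
C\|\psi-\tilde\psi\|_{L^1(\Omega)}+\sup|\tilde\psi|\sum_a\|\mathbf 1_{M_a}-\chi_a\|_{L^1(\nu)},
\]
which can be made as small as we wish. Expanding the products, the approximation becomes $\sum_{i\le I}v_i\cos\phi_i(x)$. Here $I$ and $v_i\in\R^2$ do not depend on $\tau$, and each $\phi_i$ is affine. After adding multiples of $2\pi$, we have $0\le\phi_i\le C/\tau$ on $M$.

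Fix a large integer $q_0$. Suppose that $q\ge q_0$ and that $2^{qL}\tau$ exceeds a large constant. Then $t_i=\phi_i/(2\pi\,2^{qL-q_0})$ maps $M$ into $[0,1)$. The digit $\mathrm{dig}_L(t_i)$ determines $\cos\phi_i$ up to an error $2\pi2^{-q_0}$. Replace each cosine by the corresponding function of this digit. Since also $J\le qL$, this turns $f$ into a random digit mapper $\tilde f$ with $k+I$ coordinates. For sufficiently accurate approximations, $\E\Loss(\tilde f)\le\Loss^*+\varepsilon/2$.

We have $\E\sup|\tilde f|\le C\tau^{-m}$. The loss is nonnegative and $\Loss^*$ is bounded. So for small $\tau$ we can fix a realization with
\[
\sup|\tilde f|\le\tau^{-m-1},\qquad\Loss(\tilde f)\le\Loss^*+2\varepsilon/3 .
\]

\paragraph{Step 5: the global layout.}
Approximate $Y$ by a trigonometric polynomial, and each of its cosines by a step function. This gives
\[
Y'(x)=\sum_{i\le I'}y_i\mathbf 1\{\langle a_i,x\rangle\ge s_i\},\qquad\|Y-Y'\|_{L^1(\nu)}\le\varepsilon/2 .
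\]
Choose each $s_i$ at a point where the distribution function of $\langle a_i,X\rangle$ is differentiable. Then $\nu\{|\langle a_i,x\rangle-s_i|\le r\}\le Cr$ for all $r>0$.

Put $\hat f=\tilde f+\tau^{-m-2}Y'$. Pairs with $\Delta Y'=0$ keep their cost. For the other pairs $|\Delta Y'|\ge c$, because $Y'$ takes finitely many values. For small $\tau$ their distance increases, so $V_-$ decreases, while $V_+\le C\log(1/\tau)$. Each such pair has $|\langle a_i,x\rangle-s_i|\le Cd$ for some $i$. Their total affinity is therefore at most
\[
\sum_i\int e^{-c|\langle a_i,x\rangle-s_i|/\tau}\int e^{-t/2}\,d\nu(y)\,d\nu(x)\le C\tau Z_\tau .
\]
Hence $\Loss(\hat f)\le\Loss(\tilde f)+C\tau\log(1/\tau)$. Also $\|\tau^{m+2}\hat f-Y\|_{L^1(\nu)}\le\tau+\varepsilon/2$.

Each indicator in $Y'$ is the first binary digit of an affine function. So $\hat f$ is a digit mapper with $k_1=k+I+I'$ coordinates. Take $q$ from Proposition~\ref{prop:digit} for $k_1$. If $w\ge C_*\tau^{-1/L}$ and $C_*\ge8k_1$, then both $2^q$ and $2^{qL}\tau$ are at least $C_*/(8k_1)$. For large $C_*$, the requirements of Step 4 hold. Proposition~\ref{prop:digit}(b) completes the proof. \qed

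\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

Constants here may depend on the architecture. The curves $f_\theta\circ\gamma$ on $[-2,2]$ form a definable family. By T1, each has a bounded number of intervals on which it is $C^2$ and the four derivatives used in Section~\ref{pf:loss} have constant signs. These intervals are simple, and Lemma~\ref{lem:simple} gives the bound on the loss.

By T1 again, $M$ is covered up to a null set by a bounded number of disjoint open cells $O$ with the following property. On $O$, the map $f_\theta$ is $C^1$, and it can be completed by zeros or coordinate functions to a map $\Psi$ of constant rank two. Let $P$ be the set of points of $O$ at Euclidean distance at least $\delta$ from $M\setminus O$. The fibers of $\Psi$ and the sets $\Sigma_P$ belong to fixed definable families. By T2, \eqref{eq:fiber} holds and $\HH^2(\Sigma_P)\le C$. Apply \eqref{eq:key} and let $\delta\to0$. The case $K>n/8$ is again trivial.

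Finally, the constructions in Sections~\ref{pf:recall} and~\ref{pf:loss} with $J=0$ are affine and have $h=1$. They give recall at least $c(K/n)^{1-2/m}$ and loss at most $\Phi(\tau)+C$. \qed

\end{document}
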